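# Cumulative weighting optimization finds shortest paths in acyclic graphs, but can need a tower of exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract** Cumulative weighting optimization (CWO), which contains the cross-entropy method, re-weights a sampling distribution by rank and projects the result onto a tractable family. We study it on the shortest path problem in a directed acyclic graph with integer lengths. The family consists of Markov chains, and smoothing acts on the arc frequencies. The weighting function is concave, differs from the identity and is mildly regular at 1. The gains are bounded away from 1 and have infinite sum. We prove that the exact recursion converges to the shortest paths from every positive start. For every such weighting function that is Lipschitz, however, the number of iterations has no elementary bound. From the uniform start, on a graph with $O(m^{10})$ arcs, it exceeds a tower of $m$ exponentials. Both results also hold for a Monte Carlo version with a fixed sample size, harmonic gains and no weight on the worst rank. If instead the weighting function satisfies $w(p)\ge p^\gamma$ for some $\gamma<1$, the exact recursion with a constant gain converges in elementary time.

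**Keywords** Stochastic optimization · Cumulative weighting · Cross-entropy method · Shortest paths · Convergence time

## 1 Introduction

When an objective function can be evaluated but offers little other information, a common strategy is to maintain a probability distribution over the solutions and shift it toward the better samples. Such methods are called model-based. Examples are the cross-entropy (CE) method [1], model reference adaptive search [2] and information-geometric optimization [3]. Many of them use only the ranks of the samples.

Lin and Marcus [4] described rank-based updates by a probability weighting function, an idea taken from cumulative prospect theory [5], and named the resulting method cumulative weighting optimization (CWO). When the distribution is unrestricted, the mass of the optimal solutions obeys a scalar equation and converges quickly to 1. An implementation must project the distribution onto a parametric family. For the projected method they showed, following Hu et al. [6], that the iterates approach a chain recurrent set of an ordinary differential equation. This leaves open whether the limit is optimal and how long the approach takes.

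We address both questions for shortest paths in a directed acyclic graph. The family consists of Markov chains, as in the routing experiments of [4]. This setting is favorable: the projection is explicit, and the objective is linear in the sufficient statistic. Under the assumptions of Sect. 3, which cover CE and all the optimal-seeking weighting functions used in [4], we prove the following.

1. The projected method converges to the shortest paths on every such graph, without elitism or forced exploration (Theorem 1).
2. For every Lipschitz weighting function, it can need more iterations than a tower of exponentials whose height is a fixed power of the number $n$ of arcs (Theorem 2). One family of graphs serves for all these weighting functions and all admissible gains. Without the projection, $O(n)$ iterations suffice at a constant gain.
3. The Lipschitz condition, which is part of the definition of a weighting function in [4], matters. If $w(p)\ge p^\gamma$ with $\gamma<1$, so that rare improvements are overweighted by a power law as in [5], the exact recursion has an elementary bound (Theorem 1).

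The first two results also hold for a Monte Carlo version with harmonic gains. Its simplest case draws two paths and reinforces the shorter one. That algorithm converges almost surely, yet with high probability it does not sample a single shortest path within a tower of iterations. Sampling from its uniform initial distribution, with no learning at all, needs at most $2^n$ draws on average.

Earlier work on discrete CE gives conditions on the gains under which an optimum is eventually sampled [7, 8], and running times on special traveling salesman instances when the probabilities are kept away from zero [9]. For CE weights, the exact update never worsens a quantile of the objective [10]. Ant algorithms with best-so-far memory and pheromone bounds solve acyclic shortest path problems in polynomial time [11], and a variant with time-dependent evaporation has a super-polynomial lower bound [12]. Convergence to shortest paths is also known for reinforcement by a function of the length [13], and for loop-erased reinforcement on series-parallel graphs [14].

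The lower bounds closest to ours are the doubly exponential ones for softmax policy gradient [15] and for regularized learning in potential games [16]. We take from them the general plan of a chain of plateaus, each longer than the last. The mechanism here is different. The projected update is a natural gradient step [3], and the delay arises because a Markov chain forgets how it reached a node. We know of no earlier non-elementary lower bound for a rank-based method in a setting where it provably converges.

Section 2 states the problem, and Sect. 3 defines the weighting functions and the algorithms. Section 4 proves convergence and the upper bounds. Section 5 constructs the slow instances.

## 2 Problem

Consider a finite directed acyclic graph with an origin, a destination and $n$ arcs, each lying on a path from the origin to the destination. Parallel arcs are allowed. Let $\mathbf X$ be the set of these paths. Every arc has a positive integer length, and $c(x)$ denotes the length of $x\in\mathbf X$. The problem is to find an element of

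$$\mathbf X^*:=\arg\min_{x\in\mathbf X}c(x).$$

We write $c^*:=\min c$ and $\Delta:=2+\max c-c^*$.

The probabilities $\eta(e)$ with which a random path uses the arcs $e$ form a unit flow. Let $\eta(v)$ be the flow through a node $v$. A positive unit flow defines a Markov chain that leaves $v$ along $e$ with probability $\eta(e)/\eta(v)$. Its law is

$$P_\eta(x)=\frac{\prod_{e\in x}\eta(e)}{\prod_{v\text{ internal to }x}\eta(v)}.\tag{1}$$

These laws form an exponential family with mean vector $\eta$. The Kullback–Leibler projection of a distribution onto the family is the member with the same arc frequencies.

Formula (1) is unchanged when all arcs are reversed. Hence, given that the path contains a node, an arc or a segment, the parts before and after it are independent. They are generated backward and forward by choosing arcs in proportion to $\eta$.

The *uniform start* is the chain that chooses uniformly among the outgoing arcs at each node. It gives every path probability at least $2^{-n}$. Finally, set $\operatorname{tow}(0):=1$ and $\operatorname{tow}(m+1):=2^{\operatorname{tow}(m)}$. A bound is *elementary* if it is at most a fixed number of nested exponentials of the input size.

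## 3 Probability weighting functions

**Definition 1** A weighting function is a continuous non-decreasing map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. For a distribution $P$ on $\mathbf X$, the re-weighted distribution is

$$P^w(x):=\frac{w\big(P(c\le c(x))\big)-w\big(P(c<c(x))\big)}{P(c=c(x))}\,P(x),\tag{2}$$

with $P^w(x):=0$ when $P(x)=0$.

This is Eq. (22) of [4], written for minimization. It satisfies $P^w(c\le h)=w(P(c\le h))$. Below, $w'$ is the right derivative on $[0,1)$ and the left derivative at 1.

**Assumption 1** The function $w$ is concave and is not the identity. For some $\beta\in(0,1]$, we have $w'(p)-w'(1)=O((1-p)^\beta)$ as $p\to1$.

*Example 1* The assumption holds for $1-(1-p)^b$ with $b>1$, for every concave $C^2$ weighting function other than the identity, and for the CE weighting $\min\{1,p/\rho\}$ with $0<\rho<1$. All of these are Lipschitz. It also holds for $p^\gamma$ with $0<\gamma<1$, which is not Lipschitz.

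The algorithm starts from a positive unit flow $\eta_0$. It sets $P_k:=P_{\eta_k}$ and

$$\eta_{k+1}(e)=(1-\alpha_k)\,\eta_k(e)+\alpha_k\,\hat Q_k(\{x:e\in x\}).\tag{3}$$

Thus $P_{k+1}$ is the projection of $(1-\alpha_k)P_k+\alpha_k\hat Q_k$. We measure time by $\Sigma_k:=\sum_{l<k}\alpha_l$, which is at most $k$.

**Assumption 2** One of the following two versions is used.

- *Exact version.* Here $\hat Q_k=P_k^w$, the gains satisfy $0<\alpha_k\le\bar\alpha<1$, and $\Sigma_k\to\infty$.
- *Monte Carlo version.* Here $\hat Q_k=\hat P_k^w$, where $\hat P_k$ is the empirical distribution of $N$ independent samples from $P_k$. The number $N\ge2$ is fixed, $w(1-1/N)=1$, and $\alpha_k=1/(k+2)$.

The exact version is the mean vector recursion of [4, Eq. (19)]. The Monte Carlo version uses the sample weights of [4, Algorithm 4], and it includes CE with $\rho\le1-1/N$. Both assumptions are in force throughout. The letter $C$ denotes positive constants that depend only on $w$, $\bar\alpha$ and $N$.

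The next proposition allows the two versions to be analyzed together.

**Proposition 1** *In the exact version, put $\lambda:=w'(1)$. The iterates do not change if $w$ is replaced by $(w(p)-\lambda p)/(1-\lambda)\ge w(p)$ and $\alpha_k$ by $(1-\lambda)\alpha_k$. In the Monte Carlo version, the conditional mean of $\hat Q_k$ given the past is $P_k^{w_N}$, where $w_N$ is the Bernstein polynomial of $w$ of degree $N$. In both cases the new weighting function satisfies Assumption 1 and has derivative $0$ at $1$.*

*Proof* Concavity gives $\lambda<1$ and $w(p)\ge p$. The first claim follows because (2) is linear in $w$ and the identity leaves $P$ unchanged.

For the second claim, $N\hat P_k(c\le h)$ is binomial, so $\hat Q_k(c\le h)$ has mean $w_N(P_k(c\le h))$. Given the lengths of all samples, a sample of length $h$ has law $P_k(\cdot\mid c=h)$. Together these facts identify the mean of $\hat Q_k$. Bernstein polynomials preserve monotonicity and concavity, and $w_N'(1)=N(1-w(1-1/N))=0$. □

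In all later proofs, $w$ and $\alpha_k$ denote the new weighting function and gains, and $Q_k:=P_k^w$. This changes $\Sigma_k$ by at most a constant factor. By concavity and Assumption 1, there are $\kappa\in(0,1]$ and $A\ge1$ such that, for $p,d\in[0,1]$,

$$w(p)\ge p+\kappa\min\{p,1-p\},\qquad 1-w(1-d)\le A\,d^{1+\beta}.\tag{4}$$

If $w$ is Lipschitz, as it always is in the Monte Carlo version, we enlarge $A$ so that also

$$w'(1-d)\le A\,d^\beta .\tag{5}$$

## 4 Convergence analysis

We first rewrite the recursion in variables that can only increase, and then control the sampling noise in those variables. The convergence theorem closes the section.

### 4.1 Arc loads

Choose $M_0$ such that $M_0\eta_0(e)\ge1$ for all arcs, and define

$$M_{k+1}:=\frac{M_k}{1-\alpha_k},\qquad b_k:=M_{k+1}-M_k,\qquad t_k:=\ln M_k,\qquad y_k:=M_k\eta_k.$$

We call $y_k(e)$ the *load* of $e$ and $t_k$ the *time*. For $U\subseteq\mathbf X$, the deposit on $U$ and its compensator are

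$$D_k(U):=\sum_{l<k}b_l\hat Q_l(U),\qquad \bar D_k(U):=\sum_{l<k}b_lQ_l(U).$$

An arc $e$, used as an argument, stands for the set of paths containing it. Equation (3) becomes $y_k(e)=y_0(e)+D_k(e)$. In particular, loads never decrease and are at least 1.

Since the gains are bounded away from 1, we have $M_{k+1}\le CM_k$ and

$$\alpha_k\le t_{k+1}-t_k\le \frac{b_k}{M_k}\le C\alpha_k,\qquad \sum_{l\ge k}\frac{b_l}{M_l^{1+\beta}}\le \frac{C}{M_k^{\beta}}.\tag{6}$$

The last bound follows by comparison with an integral.

### 4.2 Monte Carlo version

Put $\sigma:=1$ in the exact version and $\sigma:=M_0$ in the Monte Carlo version. In the latter, $b_k=\sigma$ for all $k$. Randomness enters the analysis only through the next lemma.

**Lemma 1** *Let $U\subseteq\mathbf X$, $\epsilon,\theta\in(0,1]$ and $B>0$. The statements*

$$|D_k(U)-\bar D_k(U)|\le\epsilon\bar D_k(U)+B\sigma\quad\text{for all }k,\tag{7}$$

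$$D_k(U)\le1\quad\text{for all }k\text{ with }\bar D_k(U)\le\theta\sigma\tag{8}$$

*hold in the exact version. In the Monte Carlo version they fail with probability at most $2e^{-\epsilon B}$ and $C\theta$, respectively.*

*Proof* In the exact version, $D_k=\bar D_k$. In the Monte Carlo version, the increments $d_k$ of $D_k(U)$ lie in $[0,\sigma]$. Let $\bar d_k$ be their conditional means. For $|\lambda|\le1$, convexity bounds the conditional mean of $e^{\lambda d_k/\sigma}$ by $\exp((\lambda+\lambda^2)\bar d_k/\sigma)$. Hence $\exp((\lambda(D_k-\bar D_k)-\lambda^2\bar D_k)/\sigma)$ is a non-negative supermartingale. The maximal inequality with $\lambda=\pm\epsilon$ gives the first bound.

Since $\bar D_{k+1}$ is known before step $k$ is sampled, the sum $\sum_kd_k\mathbf 1\{\bar D_{k+1}\le\theta\sigma\}$ has mean at most $\theta\sigma$. The sample weights take finitely many values, so this sum is either $0$ or at least $\sigma/C$. Markov's inequality gives the second bound. □

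### 4.3 Convergence to the optimum

The next lemma is the reason that the algorithm cannot stop at a non-optimal length. The shorter paths keep a probability of order $1/M_k$, and $\sum_k b_k/M_k$ diverges.

**Lemma 2** *Let $y=M\eta$ have all loads at least 1. Let $h>c^*$, $Z\ge1$ and $M\ge4Z$. If $MP_\eta(c>h)\le Z$, then $MP_\eta(c<h)\ge(4Z)^{-n}$.*

*Proof* Call a node $v$ heavy if $M\eta(v)\ge4Z$. Given that the path visits a heavy node $v$, it is longer than $h$ with probability at most $1/4$. Let $\phi(v)$ be a median of the length of the part before $v$. The two parts are independent, so each of the events

$$\{\text{length before }v\le\phi(v)\},\qquad\{\text{length after }v\le h-\phi(v)\}$$

has conditional probability at least $1/2$. The origin and the destination are heavy, and there the same holds with $\phi:=0$ and $\phi:=h$, respectively.

Since $c^*<h$, a shortest path has consecutive heavy nodes $v,v'$ between which its length is less than $\phi(v')-\phi(v)$. The internal nodes of this segment are not heavy. By (1), the segment is traversed with probability at least $M^{-1}(4Z)^{-(n-1)}$. Given that it is traversed, the whole path is shorter than $h$ with probability at least $1/4$. □

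We also need two estimates for the change in mean length. Write $z_+:=\max\{z,0\}$, and set

$$q_0:=(16A\Delta^3)^{-1/\beta},\qquad\zeta:=\kappa q_0/32.$$

**Lemma 3** *Let $\epsilon=0$, or let $w$ be Lipschitz and $\epsilon=\kappa/(24A)$. For a distribution $P$ on $\mathbf X$ and an integer $h\in[c^*,\max c]$, put*

$$q:=P(c<h),\qquad \Phi:=E_{P^w}\big[c-h+\epsilon|c-h|\big].$$

*For every $z\ge E_P[c]-h$, the following claims hold:*

1. *if $|z|\le3/4$, then $\Phi\le z-\kappa|z|/24$;*
2. *if $z\le\zeta$, then $\Phi\le4A\Delta z_+^{1+\beta}-\zeta w(q)$.*

*Proof* Let $u:=E_P[c]-h$, $J:=E_P|c-E_P[c]|$ and $F_i:=P(c\le i)$. By (4),

$$E_P[c]-E_{P^w}[c]=\sum_i\big(w(F_i)-F_i\big)\ge\kappa\,E_P|c-\operatorname{median}(c)|\ge\kappa J/2.$$

In the Lipschitz case $P^w\le AP$, so $E_{P^w}|c-h|\le A(J+|u|)$. In either case,

$$\Phi\le u+\frac{\kappa}{24}|u|-\frac\kappa4J.\tag{9}$$

Lengths are integers, so $J\ge\operatorname{dist}(u,\mathbb Z)$. With this distance in place of $J$, the right side of (9) is increasing in $u$, and we may replace $u$ by $z$. For $|z|\le3/4$ we have $\operatorname{dist}(z,\mathbb Z)\ge|z|/3$, which gives the first claim.

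For the second claim, suppose first that $q\ge q_0$. If $u\le-1/2$, then (9) gives $\Phi\le-1/4$. Otherwise $J\ge q/2$, and (9) gives $\Phi\le2\zeta-4\zeta$. In both cases $\Phi\le-\zeta w(q)$.

Now suppose that $q<q_0$. We have

$$P(c>h)\le E_P(c-h)_+\le z+\Delta q.\tag{10}$$

By (4), the paths longer than $h$ contribute at most

$$2A\Delta(z_++\Delta q)^{1+\beta}\le4A\Delta z_+^{1+\beta}+q/4$$

to $\Phi$. The paths shorter than $h$ contribute at most $-w(q)/2$. Since $q\le w(q)$, the claim follows. □

The main result of this section bounds the time by one exponential for each unit of length that must be removed.

**Theorem 1** *For every graph of Sect. 2 and every positive $\eta_0$, we have $P_k(\mathbf X^*)\to1$, almost surely in the Monte Carlo version. More precisely, let $\delta\in(0,1)$ and*

$$\tau_0:=C\ln\frac{\Delta}{\delta\min_e\eta_0(e)}.$$

1. *Let $\tau$ be obtained from $\tau_0$ by applying the map $s\mapsto e^{Cns}$ a total of $\Delta$ times. Then $P_k(\mathbf X^*)\ge1-\delta$ for all $k$ with $\Sigma_k\ge\tau$. In the Monte Carlo version, this holds with probability at least $1-\delta$.*
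2. *In the exact version, suppose that $w(p)\ge p^\gamma$ on $[0,1]$ for some $\gamma\in(0,1)$. Then one may take $\tau=(Cn)^\Delta\tau_0$, where $C$ also depends on $\gamma$.*

*Proof* Take $M_0:=1/\min_e\eta_0(e)$. In the exact version, let $\epsilon=B=0$. In the Monte Carlo version, let $\epsilon=\kappa/(24A)$ and $B=\epsilon^{-1}\ln(2\Delta/\delta)$. With probability at least $1-\delta$, statement (7) holds for all the sets $\{c=i\}$. We work on this event.

For an integer $h\in[c^*,\max c]$, let $\Phi_k$ be the quantity of Lemma 3 for $P_k$. Define

$$V_k:=\Delta M_0+\Delta^2B\sigma+\sum_{l<k}b_l\Phi_l,\qquad z_k=z_k^{(h)}:=V_k/M_k.$$

The mean length is linear in $\eta$, so

$$M_k(E_{P_k}[c]-h)=M_0(E_{P_0}[c]-h)+\sum_i(i-h)D_k(c=i)\le V_k.$$

Lemma 3 therefore applies with $z=z_k$. Since $z_{k+1}=(1-\alpha_k)z_k+\alpha_k\Phi_k$, it gives

$$z_{k+1}\le z_k-\frac{\kappa}{24}\alpha_k|z_k|\qquad\text{whenever }|z_k|\le3/4.\tag{11}$$

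For $h=\max c$ we have $\Phi_k\le0$, so $z_k^{(h)}\le3/4$ at some index with $t_k\le\tau_0$. Now let $h>c^*$, and suppose that $z_k^{(h)}\le3/4$ at some index with $t_k\le s$, where $s\ge\tau_0$. We show that the same holds for $h-1$ by time $e^{Cns}$, or by time $Cns$ in case 2.

*Approaching $h$.* Let $\zeta'\le\zeta/2$ be a sufficiently small constant multiple of $\zeta$. Since $\ln(1/\zeta')\le Cs$, inequalities (6) and (11) give an index $k_1$ with $z_{k_1}\le\zeta'$ and $t_{k_1}\le Cs$.

*Passing $h$.* Put $Y:=\zeta'M_{k_1}$. As long as $k\ge k_1$ and $V_k\le2Y$, we have $z_k\le\zeta$. The second claim of Lemma 3 then gives

$$V_{k+1}\le V_k+4A\Delta\,b_k(2Y/M_k)^{1+\beta}-\zeta b_k\,w(P_k(c<h)).$$

By (6), the middle terms sum to at most $C\Delta\zeta'^\beta Y\le Y$. By induction, for all $k\ge k_1$,

$$V_k\le 2Y-\zeta\sum_{l=k_1}^{k-1}b_l\,w(P_l(c<h)).\tag{12}$$

Let $Z:=M_{k_1}+\Delta$, and let $k_2$ be the first index with $M_{k_2}\ge4Z$. Then $t_{k_2}\le Cs$. For $l\ge k_2$ we have

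$$M_lP_l(c<h)\ge(4Z)^{-n}.$$

This is clear if the left side is at least 1. Otherwise (10) and (12) give $M_lP_l(c>h)\le Z$, and Lemma 2 applies.

The sum in (12) is therefore at least $(4Z)^{-n}(t_k-t_{k_2})$. In case 2 it is at least $(4Z)^{-n}(M_k-M_{k_2})M_k^{-\gamma}$. Hence $V_{k_3}\le-1$ at an index with $t_{k_3}\le e^{Cns}$, or with $t_{k_3}\le Cns$ in case 2.

*Leaving $h$.* We have $z_{k_3}\le-e^{-t_{k_3}}$. By (11), $z_k\le-1/2$ at an index with $t_k\le C(t_{k_3}+1)$. Lowering $h$ by one raises each $\Phi_l$ by at most $1+\epsilon$. At that index, $z_k^{(h-1)}\le-1/2+1+\epsilon\le3/4$, as required.

After $\Delta-2$ such stages we reach $h=c^*$. There $0\le1-P_k(\mathbf X^*)\le z_k$, and by (11) $z_k$ decays exponentially in $t_k$. Since $t_k\ge\Sigma_k$, both bounds follow. Convergence holds on an event of probability at least $1-\delta$ for every $\delta$, and hence almost surely. □

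## 5 Worst-case analysis

We now show that the repeated exponentials in Theorem 1 do occur. Throughout this section, $w$ is Lipschitz. The following example explains the idea and is not used in the proofs.

*Example 2* Suppose that a good path with load 1 crosses, at a single node, an abandoned path with load $Y$. The chain enters the good path with probability $1/M_k$, but stays on it at the crossing only with probability $1/(1+Y)$. If the mixed paths are bad, the good path needs time of order $Y$ to gain load. Meanwhile the currently favored path collects a load that is exponential in $Y$. Once abandoned, that path becomes the next obstacle.

The difficulty is that, while the favored path is collecting this load, every piece of a better path that it touches is an improvement. All these pieces must be blocked as well. We achieve this by placing the crossings alternately on the left and on the right, moving inward.

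### 5.1 The graph

Fix an integer $K$. Inequalities in this section are asserted for $K$ larger than a constant depending on $w$, $\bar\alpha$ and $N$.

The internal nodes are $v_{ij}$, where $i\ge0$, $i+8\le j\le K$ and $i\equiv j\pmod2$. *Station* $i$ consists of the nodes with first index $i$. An index is *left* if it is $0$ or $1$ modulo $4$, and *right* otherwise. Number the nodes $0,\dots,\ell$ in the following order:

- the origin;
- the left stations, by increasing $i$;
- the right stations, by decreasing $i$;
- the destination.

Within a station, any order will do.

For $0\le j\le K$, the *route* $x^j$ runs from the origin to the destination. It visits, in the above order, exactly those internal nodes that have $j$ as one of their two indices. Each route has its own arcs, said to be of *generation* $j$, and there are no other arcs. Thus $v_{ij}$ lies on $x^i$ and $x^j$ only. A route has at most $K$ arcs, and the graph has at most $L:=K^2$ nodes and at most $L$ arcs.

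An arc of generation $j$ from node number $p$ to node number $p'$ has length $(p'-p)(2\ell)^{K-j}$. Let $\mathcal B_j$ be the set of paths whose arcs all have generation at least $j$. A path in $\mathcal B_j$ has length at most $\ell(2\ell)^{K-j}$, and every other path has length at least twice this number. Hence $\mathbf X^*=\{x^K\}$, and

$$Q_k(\mathcal B_j)=w(P_k(\mathcal B_j)).\tag{13}$$

A path *crosses* $v_{ig}$ if it both enters and leaves this node along $x^g$.

**Lemma 4** *Let $6\le r\le K-2$. Every path in $\mathcal B_r$ other than $x^r$ and $x^{r+1}$ crosses a node $v_{ig}$ with $r-6\le i<r$ and $g\ge r+2$.*

*Proof* The generations along a path all have the same parity. Let $a\in\{r,r+1\}$ have that parity. We may assume that $a$ is left, since reversing the arcs exchanges left and right.

The path can change route only at stations $i\ge a$ of this parity. Station $a$ is the first of these. All of them lie after the left station $a-4$ and before the right station $a-6$.

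If the last arc has generation $g\ge a+2$, the path follows $x^g$ after its last change of route, and so it crosses $v_{a-6,g}$.

Otherwise the path ends on $x^a$. As it differs from $x^a$, it joins $x^a$ from some $x^g$ at $v_{ag}$. No change of route is possible at an earlier node of $x^g$. So the path has followed $x^g$ from the origin, and it crosses $v_{a-4,g}$. □

### 5.2 Time scales

Let $\epsilon:=2^{-K}$ and $B:=4^K$. Define

$$Y_0:=B^2,\qquad Z_j:=5Y_j\ \ (0\le j\le6),\qquad Y_{j+1}:=Z_j^{2K+2}\ \ (0\le j\le5),\qquad M_0:=Z_6^K.$$

Then $t_0=\ln M_0=O(K^8)$. We start from any positive flow $y_0$ of value $M_0$ such that

$$Y_j\le y_0(e)\le4Y_j\ \text{ in generation }j\le6,\qquad 1\le y_0(e)\le4\ \text{ in generations }j\ge8.\tag{14}$$

Nearly all the initial load is thus on $x^7$. Put $T_6:=T_7:=t_0$, and for $j\ge8$ define recursively

$$S_j:=\sigma Y_{j-8}/B,\qquad T_j:=\sigma Z_{j-8}^{2K+1},\qquad Y_{j-1}:=e^{S_j}/B,\qquad Z_{j-1}:=e^{T_j}.$$

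Route $x^j$ will be dormant until time $S_j$ and will have taken over by time $T_j$. Its final loads will lie between $Y_j$ and $Z_j$.

These numbers satisfy $2T_7\le B\le S_8$ and

$$B^2\le Y_j\le Z_j,\quad Z_j^{2K+2}\le Y_{j+1}\quad(j\ge0),\qquad S_j\le T_j\le S_{j+1}/B\quad(j\ge8).\tag{15}$$

To verify this, note first that $Y_7\ge e^B/B\ge Z_6^{2K+2}$. For $j\ge8$, the inequality $Z_{j-8}^{2K+2}\le Y_{j-7}$ gives $S_{j+1}\ge BT_j$. This in turn gives $Y_j\ge e^{BT_j}/B\ge Z_{j-1}^{2K+2}$. The other inequalities follow directly in the same induction.

Let $\mathcal E$ be the event on which:

- statement (7) holds for all the sets $\mathcal B_j$ and their complements;
- statement (8), with $\theta=K^{-4}$, holds for $\mathcal B_7^c$ and for every arc.

In the exact version, $\mathcal E$ always holds. In the Monte Carlo version, Lemma 1 shows that it has probability at least $1-1/K$.

### 5.3 The order of the takeovers

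We work on $\mathcal E$ and prove two families of statements.

- $(\mathrm a_j)$, for $8\le j\le K$: if $t_k\le S_j$, then every arc of generation at least $j$ has load at most 5.
- $(\mathrm b_j)$, for $6\le j\le K-2$: at all times, the arcs of generation less than $j$ have total load at most $\epsilon e^{T_j}$.

**Lemma 5** *Arcs of generation $j\le6$ have load at most $Z_j$ at all times. Consequently $(\mathrm b_6)$ and $(\mathrm b_7)$ hold.*

*Proof* By (14), it suffices to show that $D_k(\mathcal B_7^c)\le1$ for all $k$. Suppose that this holds at all indices $l<k$. Then $P_l(\mathcal B_7^c)\le LZ_6/M_l$ at those indices. By (4), (6) and (13),

$$\bar D_k(\mathcal B_7^c)\le C(LZ_6)^2M_0^{-\beta}\le K^{-4}.$$

Statement (8) completes the induction. The last assertion follows from $LZ_6\le\epsilon M_0$. □

The next lemma shows that an abandoned route is a high obstacle.

**Lemma 6** *Every arc of $x^i$ has load at least $Y_i$ in each of the following cases: (1) $i\le6$; (2) $i\ge7$, $t_k\ge S_{i+1}$, and $(\mathrm a_{i+1})$ and $(\mathrm b_i)$ hold.*

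*Proof* Case (1) follows from (14). In case (2), loads do not decrease, so it suffices to consider the last index $k$ with $t_k\le S_{i+1}$. At that index, $M_k\ge e^{S_{i+1}}/C$.

Let the given arc leave node number $p$. The arcs going from numbers at most $p$ to numbers greater than $p$ have total load $M_k$. The given arc is the only one of generation $i$ among them. Its load is therefore at least $M_k-e^{T_i}-5L\ge Y_i$. □

We can now show that the later routes remain dormant.

**Lemma 7** *Let $8\le j\le K$. If $(\mathrm a_i)$ holds for $8\le i<j$ and $(\mathrm b_i)$ holds for $6\le i\le j-2$, then $(\mathrm a_j)$ holds.*

*Proof* We use induction on $k$. Let $t_k\le S_j$, assume the claim at all indices $l<k$, and fix an arc $e$ of generation at least $j$.

For $l<k$, let $r=r(l)$ be the largest element of $\{6,\dots,j-2\}$ with $T_r\le t_l$. Then $t_l\le S_{r+2}$. This is immediate if $r=j-2$, and otherwise $t_l<T_{r+1}\le S_{r+2}$. So at index $l$, all arcs of generation at least $r+2$ have load at most 5. By Lemma 6 and (15), all arcs of the routes $x^i$ with $r-6\le i<r$ have load at least $Y_{r-6}$.

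Condition on the path containing $e$, and let $v_{ig}$ be a node as in Lemma 4. If this node comes after $e$, the forward chain leaves it along $x^g$ with probability at most $5/Y_{r-6}$. If it comes before $e$, the same bound holds for the backward chain. A path containing $e$ is neither $x^r$ nor $x^{r+1}$, so Lemma 4 gives

$$P_l(\mathcal B_r\mid e\in x)\le5L/Y_{r-6}.$$

By (2) and (5), the ratio $Q_l(x)/P_l(x)$ is at most $A$. For $x\notin\mathcal B_r$ it is at most $w'(P_l(\mathcal B_r))$, which by $(\mathrm b_r)$ is at most $A(\epsilon e^{T_r}/M_l)^\beta$. Since $e$ has load at most 5,

$$Q_l(e)\le\frac{5A}{M_l}\left[\frac{5L}{Y_{r-6}}+\Big(\frac{\epsilon e^{T_r}}{M_l}\Big)^{\beta}\right].$$

Multiply by $b_l$ and sum over $l<k$. The indices with a given value of $r$ satisfy $T_r\le t_l\le S_{r+2}$, so (6) yields

$$\bar D_k(e)\le C\sum_{r=6}^{j-2}\Big(\frac{LS_{r+2}}{Y_{r-6}}+\epsilon^\beta\Big)\le CK\Big(\frac{L\sigma}{B}+\epsilon^\beta\Big)\le\sigma K^{-4}.$$

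By (8) and (14), $y_k(e)\le5$. □

It remains to show that each route takes over before the next one can start.

**Lemma 8** *Let $8\le j\le K-2$. If $(\mathrm a_{j+1})$ holds and $(\mathrm b_i)$ holds for $6\le i<j$, then $(\mathrm b_j)$ holds.*

*Proof* Put $Z:=Z_{j-8}$ and $G_k:=\bar D_k(\mathcal B_j)$. Until the last step of the proof, we consider only indices with $t_k\le T_j$. At these indices, arcs of generation greater than $j$ have load at most 5. Arcs of generation at most $j-8$ have load at most $Z$, by Lemma 5 or by $(\mathrm b_{j-7})$.

Each internal node of $x^j$ therefore has exactly one other outgoing arc, and its load is at most $Z$. Let $\mu_k\ge1$ be the least load on $x^j$. By (1) and Bernoulli's inequality,

$$M_kP_k(\mathcal B_j)\ge M_kP_k(x^j)\ge\mu_k(1+Z/\mu_k)^{-K}\ge\max\{(2Z)^{-K},\ \mu_k-KZ\}.\tag{16}$$

*Slow phase.* By (6), (13) and (16), $G_k\ge(2Z)^{-K}(t_k-t_0)$. So there is an index $k_1$ with $G_{k_1}\ge\sigma Z^2$ and $t_{k_1}\le\sigma Z^{2K}$.

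*Fast phase.* Every path in $\mathcal B_j$ other than $x^j$ uses an arc of generation greater than $j$. Hence $\mu_k\ge D_k(\mathcal B_j)-5L$. For $k\ge k_1$, statements (7) and (16) give

$$M_kP_k(\mathcal B_j)\ge(1-\epsilon)G_k-B\sigma-5L-KZ\ge(1-2\epsilon)G_k,$$

where we used $Z\ge B^2$. Let $\xi_k:=G_k/M_k\in(0,1)$. By concavity and (4),

$$\xi_{k+1}\ge(1-\alpha_k)\xi_k+\alpha_k(1-2\epsilon)w(\xi_k)\ge\xi_k\Big(1+\alpha_k\big(\kappa(1-\xi_k)-4\epsilon\big)\Big).$$

While $1-\xi_k\ge5\epsilon/\kappa$, each step multiplies $\xi_k$ by at least $1+\epsilon\alpha_k$. Since $\xi_{k_1}\ge e^{-t_{k_1}}$, there is an index $k_2\ge k_1$ with

$$1-\xi_{k_2}\le5\epsilon/\kappa,\qquad t_{k_2}\le C\sigma Z^{2K}/\epsilon\le T_j/2.$$

*The older routes stay abandoned.* Now allow all indices, and put

$$V_k:=M_k-G_k+B\sigma=M_0+\bar D_k(\mathcal B_j^c)+B\sigma.$$

This sequence is non-decreasing. By (7), the arcs of generation less than $j$ have total load at most

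$$L\big(M_0+D_k(\mathcal B_j^c)\big)\le2LV_k.$$

Since $B\sigma\le\epsilon G_{k_2}$, we have $V_{k_2}\le Y:=6\epsilon M_{k_2}/\kappa$. As long as $V_k\le2Y$, statements (4) and (13) give

$$V_{k+1}-V_k\le Ab_k(4LY/M_k)^{1+\beta}.$$

By (6), these bounds sum over $k\ge k_2$ to at most $CL^2\epsilon^\beta Y\le Y$. So $V_k\le2Y$ for all $k$. The total load in question is therefore at most $4LY\le M_{k_2}\le e^{T_j/2}\le\epsilon e^{T_j}$. □

### 5.4 The uniform start

We now combine the lemmas and remove the special initial condition (14).

**Theorem 2** *There is a sequence of directed acyclic graphs $\mathcal G_m$ with $O(m^{10})$ arcs and positive integer arc lengths at most $m^{O(m)}$, in which every non-optimal path is at least twice as long as a shortest path, with the following property.*

*Let Assumptions 1 and 2 hold, let $w$ be Lipschitz, and let $m\ge m_0(w,\bar\alpha,N)$. Run the algorithm on $\mathcal G_m$ from the uniform start.*

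1. *In the exact version, $P_k(\mathbf X^*)\le2^{-m}$ whenever $\Sigma_k\le\operatorname{tow}(m)$, and in particular for all $k\le\operatorname{tow}(m)$.*
2. *In the Monte Carlo version, with probability at least $1-1/m$, the same bound holds and no shortest path is sampled in any of these iterations.*

*Proof* Let $K=8m$. First consider the graph of Sect. 5.1 with a start satisfying (14). On $\mathcal E$, Lemmas 5, 7 and 8 prove the statements in the order

$$(\mathrm b_6),\ (\mathrm b_7),\ (\mathrm a_8),\ (\mathrm a_9),\ (\mathrm b_8),\ (\mathrm a_{10}),\ (\mathrm b_9),\ \dots,\ (\mathrm b_{K-2}),\ (\mathrm a_K).$$

Since $S_j\ge B$, we have $S_{j+7}\ge e^{S_j}/B^2\ge2^{S_j}$. Hence $S_K\ge\operatorname{tow}(\lfloor(K-8)/7\rfloor)$.

If $\Sigma_k\le\operatorname{tow}(m)$, then $t_{k+1}\le t_0+C(\Sigma_k+1)\le S_K$. Statement $(\mathrm a_K)$ gives $P_k(x^K)\le5/M_0\le2^{-m}$. In the Monte Carlo version, sampling $x^K$ at step $k$ would add at least $M_0/N>5$ to the loads of its arcs. This would contradict $(\mathrm a_K)$ at index $k+1$. Both claims thus hold for this graph and start.

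To obtain the uniform start, route a flow of $2Y_j$ along $x^j$ for $j\le6$, a flow of $2$ along $x^j$ for $j\ge8$, and the rest of $M_0$ along $x^7$. All transition probabilities of this flow are at least $1/M_0$. Round them up or down to multiples of $2^{-\nu}$, keeping their sums equal to 1, where

$$\nu:=\lceil\log_2(2LM_0)\rceil=O(K^8).$$

Each changes by a factor between $1-1/(2L)$ and $1+1/(2L)$. Every path probability changes by a factor between $1/2$ and $2$, so the rounded chain satisfies (14).

Now replace the outgoing arcs of each node by a full binary tree, as in the construction of Knuth and Yao [17]. The tree has one leaf at depth $i$, labeled $e$, for each binary digit 1 in position $i$ of the transition probability of $e$. Identify each leaf labeled $e$ with the head of $e$. Give length 1 to the tree arcs that do not end in a leaf. Choose the other lengths so that each branch labeled $e$ has $\nu$ times the length of $e$.

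The resulting graph $\mathcal G_m$ has at most $2\nu L=O(m^{10})$ arcs, with positive integer lengths at most $m^{O(m)}$. It does not depend on $w$, $N$ or the gains.

For any positive flow on $\mathcal G_m$, the chain leaves a tree through a leaf labeled $e$ with probability equal to the total flow into those leaves divided by the flow through the root. Contracting the trees therefore maps $P_\eta$ to the chain of the contracted flow. Contraction preserves the ranking of paths, so it also commutes with (2) and (3), in both versions. The uniform start contracts to the rounded chain, and the theorem follows. □

Large arc lengths are not needed for a non-elementary bound.

**Corollary 1** *Consider the exact version with a constant gain and the uniform start. Let $I(n)$ be the largest number of iterations needed to reach $P_k(\mathbf X^*)\ge1/2$ on a graph with at most $n$ arcs, all of length 1. If $w$ is Lipschitz, then for large $n$*

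$$\operatorname{tow}\Big(\Big\lfloor\frac{\ln n}{C\ln\ln n}\Big\rfloor\Big)\le I(n)\le\operatorname{tow}(\lceil Cn\rceil).$$

*If $w(p)\ge p^\gamma$ for some $\gamma\in(0,1)$, then $I(n)\le n^{O(n)}$.*

*Proof* Subdividing each arc of $\mathcal G_m$ into arcs of length 1 does not change the algorithm, and it produces at most $m^{O(m)}$ arcs. This gives the lower bound. The upper bounds follow from Theorem 1, since $\Delta\le n+2$ and $\min_e\eta_0(e)\ge2^{-n}$. □

*Remark 1* Without the projection, the mass $p_k$ of $\mathbf X^*$ obeys $p_{k+1}=(1-\alpha_k)p_k+\alpha_kw(p_k)$. From the uniform start, (4) shows that it reaches $1/2$ when $\Sigma_k=O(n)$. The delay in Theorem 2 is therefore caused by the projection.

*Remark 2* The bounds for the exact version are uniform over small gains, and (3) is the Euler scheme of a vector field that is locally Lipschitz on the positive flows. Theorems 1 and 2 therefore also hold for the corresponding mean-field equation of [4, Eq. (21)], with $\Sigma_k$ replaced by time.

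## 6 Conclusion

On acyclic shortest path problems, the optimality guarantee of CWO survives the projection onto Markov chains, but the worst-case time grows from linear to non-elementary. This holds for every Lipschitz weighting function satisfying Assumption 1, and for every admissible gain sequence, even with exact expectations. Overweighting small probabilities by a power law restores an elementary bound for the exact recursion. Plain sampling with a fixed sample size cannot imitate this, because its mean weighting function is a polynomial.

The heights of the towers in our upper and lower bounds do not match, and the true height remains open. Our results concern the recursion (3). They do not cover variants that smooth the transition probabilities directly, keep the best path found so far, or mix in a fixed exploration distribution.
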